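# A Chord Proof of the Convergence Rate of Alternating Proximal Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the error estimate of Chen, Hager, Huang, Phan, Ye, and Yin for the alternating minimization of $J(v)+H(u)+\alpha\|v-u\|^2$ on $\mathbb C^N$. Here $J$ is proper, closed, and convex, and $H$ is continuously differentiable and convex with modulus $\sigma\ge0$. The estimate says that if a minimizer exists, then each iteration multiplies the distance to it, in either variable, by at most $2\alpha/(2\alpha+\sigma)$. We replace a convex function by its chord on one segment and compare the vertices of two parabolas. No subgradient, optimality condition, or vanishing perturbation is needed, and one argument covers both subproblems. We also deduce linear convergence when $\sigma>0$, and convergence when $\sigma=0$ and a minimizer exists. These results are known; the contribution is the proof.

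**Key words.** alternating minimization, proximal map, variable splitting, linear convergence

**AMS subject classifications.** 90C25, 47H09, 65K05

## 1. Introduction.

In this paper we simplify the convergence analysis of a splitting method used in total variation (TV) image reconstruction. Chen et al. [7] recover a magnetic resonance image from partially parallel data by minimizing $J(u)+H(u)$, where $J(u)=\|u\|_{TV}$ and $H(u)=\lambda\|Au-f\|^2$. They give each term its own variable and penalize the difference, which leads to

$$\min_{u,v\in\mathbb C^N}\ E(u,v)\triangleq J(v)+H(u)+\alpha\|v-u\|^2,\qquad \alpha>0. \tag{1}$$

From an arbitrary $u^0$, their algorithm computes

$$\left.\begin{aligned} v^{k+1}&=\mathcal T(u^k), & \mathcal T(u)&\triangleq\arg\min_v\ J(v)+\alpha\|v-u\|^2\\ u^{k+1}&=\mathcal L(v^{k+1}), & \mathcal L(v)&\triangleq\arg\min_u\ H(u)+\alpha\|u-v\|^2\end{aligned}\right\}. \tag{2}$$

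Throughout, $J:\mathbb C^N\to\mathbb R\cup\{+\infty\}$ is any proper, closed, convex function, and $H:\mathbb C^N\to\mathbb R$ is any continuously differentiable function such that

$$\langle\nabla H(u)-\nabla H(w),\,u-w\rangle\ge\sigma\|u-w\|^2\quad\text{for all }u,w, \tag{3}$$

where $\sigma\ge0$. These assumptions include those of [7]. The objectives in (2) are closed, coercive, and strictly convex, so the iterates are well defined. We set

$$\theta\triangleq\frac{2\alpha}{2\alpha+\sigma}.$$

The main theorem of [7], Theorem 4.1 there, states that if (1) has a minimizer, then each iteration multiplies the errors in $u$ and in $v$ by at most $\theta$. We prove it with the same constant. The idea is that only the segment between an iterate and its target matters. On that segment, $J$ or $H$ may be replaced by a polynomial of degree at most two, and the subproblem can then be solved by hand.

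Section 2 reviews the existing proofs. Section 3 gives the chord argument, and section 4 applies it to (2). The proof of the main theorem consists of section 3 and the few lines following Theorem 4.1; it uses no result from the references. Section 5 compares it with the earlier proofs.

**Notation.** We regard $\mathbb C^N$ as a real Euclidean space with inner product $\langle x,y\rangle=\operatorname{Re}\sum_i\bar x_iy_i$ and norm $\|\cdot\|$. Gradients refer to this inner product, and $\partial g$ is the subdifferential of $g$.

## 2. Related work.

The convergence of (2) was studied by Acker and Prestel [1] and later in [3, 4]. For recent results on the size of the steps and on inexact iterations, see [5] and [10], respectively.

The estimate in [7] rests on a classical fact. If $g$ is convex with modulus $\sigma$, and if $p$ and $q$ minimize $g+\alpha\|\cdot-x\|^2$ and $g+\alpha\|\cdot-y\|^2$, then

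$$\|p-q\|\le\theta\|x-y\|. \tag{4}$$

For $\sigma=0$ this is due to Moreau [13], and for $\sigma>0$ see Rockafellar [14]. We know three ways of proving it.

The *monotonicity* proof is the standard one [2, 8]. One first establishes the optimality condition $2\alpha(x-p)\in\partial g(p)$ and its analogue at $q$. The two subgradient inequalities are then added, and the Cauchy–Schwarz inequality is applied. In [7] this is done for $J$, and a second computation with gradients is done for $H$.

The *perturbation* proof, given for example by Dossal, Hurault, and Papadakis [9, Prop. 10], avoids subgradients. It compares $p$ with $p+t(z-p)$, uses convexity, divides by $t$, and lets $t$ tend to zero. The resulting inequality is then applied at both minimizers.

The *exchange* proof moves $p$ and $q$ toward each other simultaneously. This device appears in the work of Jost [11] on spaces of nonpositive curvature (see also Mayer [12]) and in the stability analysis of Bousquet and Elisseeff [6]. In the present setting, a displacement by the fraction $t\in(0,1)$ gives

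$$(1-t)\|p-q\|^2\le\theta\langle p-q,x-y\rangle,$$

after which $t$ must be sent to zero or suitably chosen.

The last two proofs are the closest to ours. Like the exchange proof, we use convexity only between $p$ and $q$. Our final step is borrowed from the classical proof that projection onto a convex set is nonexpansive [15, section 1.2], in which $x$ and $y$ lie on opposite sides of a slab of width $\|p-q\|$. We have not found the reduction to that picture by a chord in the literature, although so elementary a step may have been noticed before.

## 3. Proposed approach.

In this section we prove (4) and apply it to the two maps in (2). We say that a proper function $g:\mathbb C^N\to\mathbb R\cup\{+\infty\}$ is *convex with modulus* $\sigma$ if

$$t\mapsto g(q+tn)-\tfrac{\sigma}{2}t^2 \tag{5}$$

is convex on $\mathbb R$ for every point $q$ and every unit vector $n$.

### 3.1. Replacing a function by its chord.

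**Lemma 3.1.** *Let $g$ be convex with modulus $\sigma\ge0$. If $p$ minimizes $g+\alpha\|\cdot-x\|^2$ and $q$ minimizes $g+\alpha\|\cdot-y\|^2$, then $\|p-q\|\le\theta\|x-y\|$. Equality holds only if $p-q=\theta(x-y)$.*

*Proof.* The case $p=q$ is trivial, so write $p=q+\ell n$ with $\ell>0$ and $\|n\|=1$. The convex function (5) is finite at $0$ and $\ell$, and it lies below its chord between them. If $m$ is the slope of this chord, then

$$g(q+tn)\le g(q)+mt+\tfrac{\sigma}{2}t^2\quad\text{for }0\le t\le\ell,\quad\text{with equality at both ends.} \tag{6}$$

Replacing $g$ by this upper bound lowers the objectives nowhere on the segment and leaves them unchanged at $p$ and $q$. Hence the parabola

$$t\mapsto g(q)+mt+\tfrac{\sigma}{2}t^2+\alpha\|q+tn-z\|^2$$

attains its minimum over $[0,\ell]$ at $\ell$ when $z=x$, and at $0$ when $z=y$. It opens upward, and its vertex is at

$$t_z=\frac{2\alpha\langle n,z-q\rangle-m}{2\alpha+\sigma}.$$

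Therefore $t_x\ge\ell$ and $t_y\le0$, which gives

$$\|p-q\|=\ell\le t_x-t_y=\theta\langle n,x-y\rangle\le\theta\|x-y\|. \tag{7}$$

If equality holds throughout, then $x-y=\|x-y\|\,n$, and so $\theta(x-y)=\ell n=p-q$. ∎

### 3.2. The two subproblems.

The function $J$ is convex with modulus $0$. For $g=H$, the function (5) has derivative $\langle\nabla H(q+tn),n\rangle-\sigma t$, which is nondecreasing by (3). Thus $H$ is convex with modulus $\sigma$. By Lemma 3.1, for all $x$ and $y$,

$$\|\mathcal T(x)-\mathcal T(y)\|\le\|x-y\|\quad\text{and}\quad\|\mathcal L(x)-\mathcal L(y)\|\le\theta\|x-y\|. \tag{8}$$

## 4. Convergence analysis.

We begin with the main theorem, [7, Thm. 4.1].

**Theorem 4.1.** *If $(u^*,v^*)$ minimizes (1), then the iterates (2) satisfy*

$$\|v^{k+1}-v^*\|\le\frac{2\alpha}{2\alpha+\sigma}\|v^k-v^*\|\quad\text{and}\quad\|u^{k+1}-u^*\|\le\frac{2\alpha}{2\alpha+\sigma}\|u^k-u^*\|,$$

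*the first for $k\ge1$, where $v^k$ is defined, and the second for $k\ge0$.*

*Proof.* A minimizer of $E$ is optimal in each variable separately, so $v^*=\mathcal T(u^*)$ and $u^*=\mathcal L(v^*)$. By (8),

$$\|v^{k+1}-v^*\|\le\|u^k-u^*\|\quad(k\ge0),\qquad\|u^k-u^*\|\le\theta\|v^k-v^*\|\quad(k\ge1). \tag{9}$$

Chaining these inequalities in the two possible orders gives the two estimates. ∎

*Remark.* The constant cannot be improved. If $J=0$ and $H(u)=\frac\sigma2\|u\|^2$, then $(0,0)$ is a minimizer, $v^{k+1}=u^k$, and $u^{k+1}=\theta u^k$.

The proof of the main theorem is now complete. The rest of this section recovers the other statements in [7] about the iteration (2). (Theorem 4.5 of [7] concerns the limit $\alpha\to\infty$ and is not considered here.) We use standard fixed point reasoning together with the following known fact; see, for example, the proof of [5, Thm. 3.1].

**Lemma 4.2.** *A pair $(\bar u,\bar v)$ minimizes (1) if and only if $\bar v=\mathcal T(\bar u)$ and $\bar u=\mathcal L(\bar v)$.*

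*Proof.* Necessity was noted above. For sufficiency, let $\bar E=E(\bar u,\bar v)$, which is finite. Take any $a,b$ with $E(\bar u+a,\bar v+b)$ finite. For $0<t\le1$, expanding the penalty gives

$$E(\bar u+ta,\bar v)+E(\bar u,\bar v+tb)=\bar E+E(\bar u+ta,\bar v+tb)+2\alpha t^2\langle a,b\rangle .$$

The left side is at least $2\bar E$ by hypothesis. By convexity,

$$E(\bar u+ta,\bar v+tb)\le(1-t)\bar E+tE(\bar u+a,\bar v+b).$$

Hence $\bar E\le E(\bar u+a,\bar v+b)+2\alpha t\langle a,b\rangle$, and we let $t$ tend to zero. ∎

The next statement is [7, Cor. 4.2].

**Corollary 4.3.** *If $\sigma>0$, then (1) has exactly one minimizer, and the iterates (2) converge to it linearly.*

*Proof.* By (8), $\mathcal L\mathcal T$ is a contraction of $\mathbb C^N$, so it has exactly one fixed point. By Lemma 4.2, (1) has exactly one minimizer. Theorem 4.1 applies with $\theta<1$. ∎

When $\sigma=0$, the equality case of Lemma 3.1 takes the place of contraction. Parts (i) and (ii) below are [7, Thm. 4.4]. Part (iii) is the convergence result that [7] quotes from [3].

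**Theorem 4.4.** *Let $\sigma\ge0$, and suppose that $(u^*,v^*)$ minimizes (1).*

(i) *If $\|u^{k+1}-u^*\|=\|u^k-u^*\|$ for some $k\ge0$, then $u^j=u^k$ and $v^{j+1}=v^{k+1}$ for all $j>k$.*

(ii) *If $\|v^{k+1}-v^*\|=\|v^k-v^*\|$ for some $k\ge1$, then $v^j=v^k$ and $u^j=u^k$ for all $j>k$.*

(iii) *The iterates $(u^k,v^k)$ converge to a minimizer of (1), not necessarily $(u^*,v^*)$.*

*Proof.* Since (3) remains true with $\sigma$ replaced by $0$, we may take $\theta=1$. By Lemma 3.1, each vector in the list

$$u^0-u^*,\quad v^1-v^*,\quad u^1-u^*,\quad v^2-v^*,\quad\ldots$$

is either equal to its predecessor or strictly shorter. Under the hypothesis of (i), three consecutive vectors therefore coincide, and $u^{k+1}=u^k$. Under that of (ii), we get $v^{k+1}=v^k$ in the same way. In either case the iteration (2) repeats itself from then on.

For (iii), the distances $\|u^k-u^*\|$ decrease to a limit $r$, so a subsequence of the $u^k$ converges to some $\bar u$. Since $\mathcal L\mathcal T$ is continuous,

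$$\|\mathcal L\mathcal T(\bar u)-u^*\|=r=\|\bar u-u^*\|.$$

Part (i), applied to the iteration started at $\bar u$, gives $\mathcal L\mathcal T(\bar u)=\bar u$. By Lemma 4.2, $(\bar u,\mathcal T(\bar u))$ is a minimizer. By Theorem 4.1, $\|u^k-\bar u\|$ is nonincreasing. It tends to zero along a subsequence, so $u^k\to\bar u$, and then $v^{k+1}=\mathcal T(u^k)\to\mathcal T(\bar u)$. ∎

## 5. Comparison of the proofs.

Table 1 lists what each proof of (4) requires when it is written out from the definition of convexity.

**Table 1.** *Ingredients of the proofs of (4).*

| | Monotonicity | Perturbation | Exchange | Chord |
|---|---|---|---|---|
| Subgradients? | yes | no | no | no |
| A characterization of the minimizer proved first? | yes | yes | no | no |
| A displacement to be chosen or sent to zero? | inside the optimality condition | yes | yes | no |

The chord proof uses convexity once, in (6), and that one inequality serves both minimizers. The function $g$ then enters the vertex formula only through the number $m$, which cancels in (7). The constant $\theta$ is the rate at which the vertex moves with $\langle n,z\rangle$. The only calculus in the proof of Theorem 4.1 is the line in section 3.2 that restates the gradient hypothesis (3) as convexity. The equality case also comes directly from (7), whereas [7] derives it from a separate lemma on firmly nonexpansive maps.

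The gain has limits. The inequalities $t_x\ge\ell$ and $t_y\le0$ are the classical variational inequalities for $p$ and $q$, each tested at the other point, so what changes is the way they are obtained. A reader who takes the subgradient optimality condition as given will find the monotonicity proof about as short. Our claim is that the chord proof is simpler as a complete argument, since it never has to establish that condition or a substitute for it.

## 6. Conclusions.

The error estimate of [7] for alternating proximal minimization was proved in full, with its sharp constant, by replacing a convex function by a chord and locating the vertices of two parabolas. A single lemma handles the nonsmooth and the smooth subproblem. Combined with standard fixed point arguments, it gives linear convergence when $H$ is strongly convex, and convergence whenever the penalized problem has a minimizer.

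## REFERENCES

[1] F. Acker and M.-A. Prestel, *Convergence d'un schéma de minimisation alternée*, Ann. Fac. Sci. Toulouse Math. (5), 2 (1980), pp. 1–9.

[2] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, Cham, 2017.

[3] H. H. Bauschke, P. L. Combettes, and D. Noll, *Joint minimization with alternating Bregman proximity operators*, Pac. J. Optim., 2 (2006), pp. 401–424.

[4] H. H. Bauschke, P. L. Combettes, and S. Reich, *The asymptotic behavior of the composition of two resolvents*, Nonlinear Anal., 60 (2005), pp. 283–301.

[5] H. H. Bauschke and T. T. Tung, *A family of alternating projection examples whose Cesàro means fail to converge strongly*, preprint, arXiv:2611.14829, 2026.

[6] O. Bousquet and A. Elisseeff, *Stability and generalization*, J. Mach. Learn. Res., 2 (2002), pp. 499–526.

[7] Y. Chen, W. Hager, F. Huang, D. Phan, X. Ye, and W. Yin, *Fast algorithms for image reconstruction with application to partially parallel MR imaging*, SIAM J. Imaging Sci., 5 (2012), pp. 90–118.

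[8] C. Clason and T. Valkonen, *Introduction to Nonsmooth Analysis and Optimization*, preprint, arXiv:2001.00216, 2020.

[9] C. Dossal, S. Hurault, and N. Papadakis, *Optimization with First Order Algorithms*, preprint, arXiv:2410.19506, 2024.

[10] P. Häusner, J. Rudzusika, J. Sjölund, and O. Öktem, *Learning inexact alternating minimization for convex problems with quadratic coupling*, preprint, arXiv:2611.12544, 2026.

[11] J. Jost, *Convex functionals and generalized harmonic maps into spaces of non positive curvature*, Comment. Math. Helv., 70 (1995), pp. 659–673.

[12] U. F. Mayer, *Gradient flows on nonpositively curved metric spaces and harmonic maps*, Comm. Anal. Geom., 6 (1998), pp. 199–253.

[13] J.-J. Moreau, *Proximité et dualité dans un espace hilbertien*, Bull. Soc. Math. France, 93 (1965), pp. 273–299.

[14] R. T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM J. Control Optim., 14 (1976), pp. 877–898.

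[15] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press, Cambridge, 2014.
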